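# A SHORT PROOF OF THE SMOOTHING DICHOTOMY FOR REGRESSION ERRORS DRIVEN BY LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Csörgő and Mielniczuk (2000) found the finite-dimensional limit laws of the Nadaraya–Watson estimator when the design is independent and identically distributed and the errors are functions of the design and of a long-memory moving average. We give a short proof of all four of their theorems, covering large, small and borderline bandwidths and errors without long memory. Their moment and bandwidth assumptions are retained, as is their extra condition for large bandwidths, and their smoothness assumptions are slightly relaxed. The main step is a direct proof of a uniform Ho–Hsing expansion, under eight moments and Ho and Hsing's smoothness condition, by iterating the Efron–Stein inequality on weighted sums. The only result quoted from long-memory theory is the classical limit theorem for multilinear forms in the innovations.

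*Key words and phrases:* Efron–Stein inequality, kernel regression, long memory, moving averages, power rank, reduction principle, smoothing dichotomy.

## 1. Introduction

Let $(Y_1,\mathbf X_1),\dots,(Y_n,\mathbf X_n)$ be observations in $\mathbb R\times\mathbb R^d$, each distributed as $(Y,\mathbf X)$ with $E|Y|<\infty$. The regression function $g(\mathbf x)=E(Y\,|\,\mathbf X=\mathbf x)$ is to be estimated in the model

$$Y_k=g(\mathbf X_k)+G(Z_k,\mathbf X_k),\qquad Z_k=\sum_{j=1}^\infty a_j\varepsilon_{k-j}.\tag{1.1}$$

The function $G$ is Borel measurable, and the $\mathbf X_k$ are independent with common density $f$. The innovations $\varepsilon_t$, $t\in\mathbb Z$, are independent copies of a variable $\varepsilon$ with mean zero and variance one. The coefficients are $a_j=L_0(j)j^{-\beta}\ne0$, with $1/2<\beta<1$ and $L_0$ slowly varying. The design is independent of $\{Z_k\}$; since only the law of the observations matters, we take it to be independent of $\{\varepsilon_t\}$. Put $Z=Z_1$ and $\alpha=2\beta-1$.

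Csörgő and Mielniczuk (2000), cited below as CM, proved a dichotomy for the kernel estimator of $g$, under conditions discussed in Sections 2 and 3. With large bandwidths, the estimation errors at different points are asymptotically multiples of one random variable. With small bandwidths they are asymptotically independent and normal, and at the boundary the two effects add. The proof has two parts. One adapts the arguments given for Gaussian $\{Z_k\}$ by Csörgő and Mielniczuk (1999). The other is the expansion of $\sum_kG(Z_k,\mathbf x)$ in multilinear forms due to Ho and Hsing (1996, 1997), with a uniform version that CM obtain by re-examining its proof. The difficulty lies in this expansion.

Ho and Hsing decompose each summand into martingale differences along the past. Wu (2003, 2006) streamlined and sharpened their method, under somewhat different conditions that need only four moments. He estimates the martingale projections of the remainder lag by lag, by induction on the order of the derivative, and then sums these estimates using regular variation. Martingale decompositions along the past also underlie the regression results of Mielniczuk and Wu (2004) and Kulik and Lorek (2011), and the recent reduction principles of Scheffel, Oesting and Stupfler (2026).

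We work instead with the whole sum of remainders, and allow it arbitrary weights. Deleting $\varepsilon_t$ changes such a sum $\sum_kw_kR_k$ by approximately $\varepsilon_t\sum_kw_ka_{k-t}R_k'$, where $R_k'$ is the remainder of one order lower for the derivative. The new sum has the same form as the old one. Hence the Efron–Stein inequality can be applied repeatedly, and each application contributes a factor $\sum_t|a_{i-t}a_{k-t}|$ to the $(i,k)$ term of the variance bound. No rates of decay are carried through the induction, which uses only $\sum_ja_j^2<\infty$. The bound is explicit in $G$, so the uniformity needed for regression follows by integration.

Several ingredients are borrowed. Taylor expansion in a single innovation comes from Ho and Hsing, and the descending induction over derivatives of the remainder comes from Wu. Iteration of the inequality of Efron and Stein (1981) and Steele (1986) is studied in general by Houdré (1997) and Bousquet and Houdré (2019). Conditioning on the latent sequence and using the ergodic theorem follows Csörgő and Mielniczuk (1999). What we have not found in earlier work is the induction over weighted sums.

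Section 2 contains the conditions and three lemmas, Section 3 the theorems, and Section 4 the proofs. Apart from textbook probability, the proofs use only the limit theorem (2.2), which involves neither $G$ nor the estimator.

## 2. Preliminaries

Let $K(\mathbf x)=K_0(x_1)\cdots K_0(x_d)$ and $K_b(\mathbf x)=b^{-d}K(\mathbf x/b)$. For bandwidths $0<b_n\to0$, put

$$\widehat f_n(\mathbf x)=\frac1n\sum_{k=1}^nK_{b_n}(\mathbf x-\mathbf X_k),\qquad \widehat g_n(\mathbf x)=\frac1{n\widehat f_n(\mathbf x)}\sum_{k=1}^nK_{b_n}(\mathbf x-\mathbf X_k)Y_k,\tag{2.1}$$

with $\widehat g_n(\mathbf x)=0$ if the denominator vanishes. Write $f_n=E\widehat f_n$ and $s_n=(nb_n^d)^{1/2}$. The $L^2$ and $L^4$ norms are $\|\cdot\|$ and $\|\cdot\|_4$, and $C$ is a constant that may change from line to line.

Set $Y_{n,0}=n$ and, for $r\ge1$,

$$Y_{n,r}=\sum_{k=1}^n\ \sum_{1\le j_1<\dots<j_r}\ \prod_{i=1}^ra_{j_i}\varepsilon_{k-j_i}.$$

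Let $I_\beta=\int_0^\infty(u+u^2)^{-\beta}du$ and $L=I_\beta L_0^2$. For $r\alpha<1$, let

$$\kappa_r=[r!\,(1-r\alpha)(2-r\alpha)/2]^{1/2},\qquad a_{n,r}=\kappa_r\,n^{r\alpha/2}L^{-r/2}(n).$$

We quote the following theorem of Surgailis (1982) and Avram and Taqqu (1987), in the normalization used by CM. *If $r\alpha<1$ and $E\varepsilon^{2r}<\infty$, then*

$$\frac{a_{n,r}}nY_{n,r}\xrightarrow{\mathcal D}Y_r^*:=\frac{\kappa_r}{I_\beta^{r/2}}\int_{u_1<\dots<u_r<1}\Big[\int_0^1\prod_{i=1}^r(v-u_i)_+^{-\beta}\,dv\Big]dB(u_1)\cdots dB(u_r).\tag{2.2}$$

Here $B$ is a standard Brownian motion on $\mathbb R$, and $u_+^{-\beta}$ is zero for $u\le0$.

Superscripts in parentheses denote derivatives in $z$. Given $p\in\mathbb N$, an integer $\tau\ge0$ and $\lambda>0$, define, when they exist,

$$G_\tau(z,\mathbf y)=E\,G\Big(z+\sum_{j=1}^\tau a_j\varepsilon_j,\mathbf y\Big),\qquad \Phi_{\mathbf y}(z)=\max_{0\le r\le p+2}\ \sup_{|v|\le\lambda}|G_\tau^{(r)}(z+v,\mathbf y)|,$$

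$$M_p(\mathbf y)=\|G(Z,\mathbf y)\|+\sup_{I\subset\mathbb N}\Big\|\Phi_{\mathbf y}\Big(\sum_{j\in I}a_j\varepsilon_j\Big)\Big\|_4 .$$

We use the following conditions.

$\mathbb A_0(\mathbf x,p)$: For some $\tau$ and $\lambda$, the function $G_\tau(\cdot,\mathbf x)$ has $p+2$ continuous derivatives and $M_p(\mathbf x)<\infty$.

$\mathbb A_0^*(\mathbf x,p)$: Condition $\mathbb A_0(\mathbf y,p)$ holds with the same $\tau$ and $\lambda$ for all $\mathbf y$ in a neighborhood of $\mathbf x$, and $M_p$ is bounded there.

$\mathbb A_1$: $K_0$ is bounded, Borel measurable and zero outside $[-1,1]$, with $\int K_0(u)\,du=1$ and $\int uK_0(u)\,du=0$.

$\mathbb A_2(\mathbf x)$: Near $\mathbf x$, the function $g$ is of class $C^2$ and $f$ is of class $C^1$. Also, $f(\mathbf x)>0$ and $E\,G(Z,\mathbf x)=0$.

$\mathbb A_3(\mathbf x)$: For some integrable random vector $\mathbf D(Z)$, as $\mathbf y\to\mathbf x$,

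$$\|G(Z,\mathbf y)-G(Z,\mathbf x)\|\to0,\qquad E\big|G(Z,\mathbf y)-G(Z,\mathbf x)-\langle\mathbf D(Z),\mathbf y-\mathbf x\rangle\big|=O(|\mathbf y-\mathbf x|^2).$$

These follow from the conditions of CM:

| Conditions of CM | Consequence |
|---|---|
| $\mathbb C_0(\mathbf x,p)$ and $\mathbb C_4(\mathbf x)$ | $\mathbb A_0(\mathbf x,p')$ for all $p'\le p$ |
| $\mathbb C_0^*(\mathbf x,p)$ and $\mathbb C_5(\mathbf x)$ | $\mathbb A_0^*(\mathbf x,p)$ |
| $\mathbb C_1(\kappa)$, $\kappa\ge2$ | $\mathbb A_1$ |
| $\mathbb C_2,\mathbb C_3,\mathbb C_5$ at $\mathbf x$, or $\mathbb C_2,\mathbb C_4,\mathbb C_6$ at $\mathbf x$ | $\mathbb A_2(\mathbf x)$ |
| $\mathbb C_7(\mathbf x)$ | $\mathbb A_3(\mathbf x)$ |

Only the last line needs comment. Condition $\mathbb C_7(\mathbf x)$ concerns the suprema, over a ball around $\mathbf x$, of the first and second derivatives of $G(z,\cdot)$, which we understand to exist on that ball for Lebesgue almost every $z$. It requires these suprema at $z=Z$ to be in $L^2$ and $L^1$, respectively. Taylor's formula then gives $\mathbb A_3(\mathbf x)$, because $Z$ has a density. Indeed, $|Ee^{iv\varepsilon}|\le e^{-v^2/4}$ for small $|v|$ and $a_j\sqrt j\to0$, so for large $|u|$ we have the integrable bound

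$$|Ee^{iuZ}|\le\exp\Big(-\frac{u^2}4\sum_{j\ge u^2}a_j^2\Big)\le\exp(-|u|^{1-\alpha}).$$

Condition $\mathbb A_3(\mathbf x)$ also permits the kink in CM's Tobin model, where $G(z,\mathbf y)=(\langle\mathbf v,\mathbf y\rangle+\psi(z))^+-g(\mathbf y)$. Since $|(u+h)^+-u^+-hI\{u>0\}|\le|h|I\{|u|\le|h|\}$, it holds there if $g$ is $C^2$ near $\mathbf x$ and $\psi(Z)$ has a bounded density near $-\langle\mathbf v,\mathbf x\rangle$.

Under $\mathbb A_0(\mathbf y,p)$, put $W_k=\sum_{j>\tau}a_j\varepsilon_{k-j}$. Let $G_\infty(z,\mathbf y)=E\,G(z+Z,\mathbf y)$, computed as the iterated expectation $E\,G_\tau(z+W_1,\mathbf y)$. Dominated convergence on $|z|<\lambda$ gives

$$c_r(\mathbf y):=G_\infty^{(r)}(0,\mathbf y)=E\,G_\tau^{(r)}(W_1,\mathbf y),\qquad|c_r(\mathbf y)|\le M_p(\mathbf y),\qquad0\le r\le p.\tag{2.3}$$

The *power rank* of $G(\cdot,\mathbf y)$ is the least $r\ge1$ with $G_\infty^{(r)}(0,\mathbf y)\ne0$. The main lemma bounds the remainder

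$$\Delta_{n,p}(\mathbf y)=\frac1n\Big[\sum_{k=1}^nG(Z_k,\mathbf y)-\sum_{r=0}^pc_r(\mathbf y)Y_{n,r}\Big]$$

in terms of $\rho(i)=\sum_{j\ge1}|a_ja_{j+|i|}|$.

**Lemma 1.** *If $E\varepsilon^8<\infty$ and $\mathbb A_0(\mathbf y,p)$ holds, then*

$$\|\Delta_{n,p}(\mathbf y)\|^2\le\frac{C\,M_p^2(\mathbf y)}n\sum_{i=0}^{n-1}\rho(i)^{p+1},\tag{2.4}$$

*where $C$ depends only on $p,\tau,\lambda,\rho(0)$ and $E\varepsilon^8$. Consequently, with $C_\gamma$ not depending on $n$ or $\mathbf y$ for fixed $\tau$ and $\lambda$,*

$$\|\Delta_{n,p}(\mathbf y)\|\le C_\gamma M_p(\mathbf y)\,n^{-\gamma/2}\qquad\text{for }0<\gamma<\min\{1,(p+1)\alpha\}.\tag{2.5}$$

The other two lemmas concern the design. Let $\mathcal E$ be the $\sigma$-field generated by the innovations. For a fixed $\mathbf x$ and a Borel function $F(z,\mathbf y)$, put

$$A_nF=\frac1n\sum_{k=1}^nK_{b_n}(\mathbf x-\mathbf X_k)F(Z_k,\mathbf X_k),$$

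$$\bar A_nF=E(A_nF\,|\,\mathcal E)=\frac1n\sum_{k=1}^n\int K_{b_n}(\mathbf x-\mathbf y)F(Z_k,\mathbf y)f(\mathbf y)\,d\mathbf y .$$

Given $\mathcal E$, the summands of $A_nF$ are independent. Let $J_n=\mathbf x+[-b_n,b_n]^d$. Under $\mathbb A_1$ and $\mathbb A_2(\mathbf x)$ it follows, for large $n$, that

$$\|A_nF-\bar A_nF\|^2\le\frac1n\int K_{b_n}^2(\mathbf x-\mathbf y)\|F(Z,\mathbf y)\|^2f(\mathbf y)\,d\mathbf y\le\frac C{s_n^2}\sup_{\mathbf y\in J_n}\|F(Z,\mathbf y)\|^2.\tag{2.6}$$

Since $f_n(\mathbf x)\to f(\mathbf x)$, the choice $F=1$ shows that $\widehat f_n(\mathbf x)\to f(\mathbf x)$ in probability if $s_n\to\infty$.

**Lemma 2.** *Assume $\mathbb A_1$ and $\mathbb A_2(\mathbf x)$. If $F(\cdot,\mathbf x)=0$ and $F$ satisfies $\mathbb A_3(\mathbf x)$ in place of $G$, then $A_nF=o_P(1/s_n)+O_P(b_n^2)$.*

From now on, $\mathbf x_1,\dots,\mathbf x_l$ are distinct points and $N_1,\dots,N_l$ are independent standard normal variables. Define $\sigma(\mathbf x)\ge0$ and $U_n(\mathbf x)$ by

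$$\sigma^2(\mathbf x)=\frac{E\,G^2(Z,\mathbf x)}{f(\mathbf x)}\int K^2,\qquad U_n(\mathbf x)=\frac{s_n}n\sum_{k=1}^nG(Z_k,\mathbf x)\big[K_{b_n}(\mathbf x-\mathbf X_k)-f_n(\mathbf x)\big].$$

**Lemma 3.** *Assume $\mathbb A_1$ and $s_n\to\infty$, and for each $j$ assume $\mathbb A_2(\mathbf x_j)$ and $\|G(Z,\mathbf x_j)\|<\infty$. If $\mathbf V_n$ are $\mathcal E$-measurable random vectors in $\mathbb R^l$ and $\mathbf V_n\xrightarrow{\mathcal D}\mathbf V$, then*

$$\big(U_n(\mathbf x_j)\big)_{j=1}^l+\mathbf V_n\xrightarrow{\mathcal D}\big(f(\mathbf x_j)\sigma(\mathbf x_j)N_j\big)_{j=1}^l+\mathbf V,$$

*where $\mathbf V$ is independent of $(N_1,\dots,N_l)$.*

## 3. Results

As in CM, the power ranks of $G(\cdot,\mathbf x_1),\dots,G(\cdot,\mathbf x_l)$ are assumed to exist, and $m$ is their minimum. We begin with large bandwidths.

**Theorem 1.** *Let $m\alpha<1$ and $E\varepsilon^{\max(8,2m)}<\infty$. Assume $\mathbb A_1$, and for each $j$ assume $\mathbb A_0^*(\mathbf x_j,m)$, $\mathbb A_2(\mathbf x_j)$ and*

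$$\frac{a_{n,m}}{a_{n,r}}\,E\big([c_r(\mathbf X)-c_r(\mathbf x_j)]K_{b_n}(\mathbf x_j-\mathbf X)\big)\to0,\qquad r=1,\dots,m.\tag{3.1}$$

*If $nb_n^{d+4}=O(1)$ and $a_{n,m}=o(s_n)$, then*

$$a_{n,m}\big(\widehat g_n(\mathbf x_j)-g(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}Y_m^*\big(c_m(\mathbf x_j)\big)_{j=1}^l .$$

The ratio $a_{n,m}/a_{n,r}$ is a constant multiple of $(n^\alpha/L(n))^{(m-r)/2}$, so (3.1) is CM's condition (3.1). In view of the table above, this theorem contains their Theorem 1. The remaining regimes can be treated together.

**Theorem 2.** *Let $E\varepsilon^8<\infty$, $s_n\to\infty$ and $nb_n^{d+4}\to0$. Assume $\mathbb A_1$, and for each $j$ assume $\mathbb A_0(\mathbf x_j,m)$, $\mathbb A_2(\mathbf x_j)$ and $\mathbb A_3(\mathbf x_j)$.*

(i) *If $m\alpha<1$, $E\varepsilon^{2m}<\infty$ and $s_n/a_{n,m}\to\theta\in[0,\infty)$, then*

$$s_n\big(\widehat g_n(\mathbf x_j)-g(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}\big(\theta\,c_m(\mathbf x_j)Y_m^*+\sigma(\mathbf x_j)N_j\big)_{j=1}^l,$$

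*where $Y_m^*$ is independent of $(N_1,\dots,N_l)$.*

(ii) *If $m\alpha\ge1$, then the same vector converges in distribution to $(\sigma(\mathbf x_j)N_j)_{j=1}^l$.*

Part (i) contains CM's Theorem 2 on small bandwidths when $\theta=0$, and their Theorem 3 on the borderline case when $\theta>0$. Part (ii) contains their Theorem 2\*.

## 4. Proofs

We use the Efron–Stein inequality in the following form. If $S$ and $S^t$, $t\in\mathbb Z$, are square-integrable functions of the innovations and $S^t$ does not involve $\varepsilon_t$, then

$$\operatorname{Var}S\le\sum_t\|S-S^t\|^2.\tag{4.1}$$

To see this, list the innovations in a sequence, in any order. Let $P_tS$ be the change in the conditional expectation of $S$ when $\varepsilon_t$ is adjoined to its predecessors in the list. The $P_t$ are mutually orthogonal projections, $S-ES=\sum_tP_tS$, and $P_tS^t=0$. Thus $\operatorname{Var}S=\sum_t\|P_t(S-S^t)\|^2$, which gives (4.1).

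**Proof of Lemma 1.** Drop $\mathbf y$ from the notation, and write $\phi=G_\tau(\cdot,\mathbf y)$ and $M=M_p(\mathbf y)$. Let $\tilde a_j=a_j$ for $j>\tau$ and $\tilde a_j=0$ for all other $j\in\mathbb Z$. Put $\xi_{k,t}=\tilde a_{k-t}\varepsilon_t$, so that $W_k=\sum_t\xi_{k,t}$, and define

$$e_{k,0}=1,\qquad e_{k,r}=\sum_{t_1<\dots<t_r}\xi_{k,t_1}\cdots\xi_{k,t_r},$$

$$R_{k,q}=\phi^{(q)}(W_k)-\sum_{r=q}^pc_r\,e_{k,r-q},\qquad0\le q\le p+1.$$

The series for $e_{k,r}$ has orthogonal terms and converges in $L^2$. By (2.3), $ER_{k,q}=0$ for $q\le p$. For $q=p+1$ the sum over $r$ is empty, so $\|R_{k,p+1}\|\le M$.

*Deleting one innovation.* A superscript $t$ means that $\varepsilon_t$ has been replaced by zero. For $r\ge1$,

$$e_{k,r}-e_{k,r}^t=\xi_{k,t}\,e_{k,r-1}^t,\qquad\|\xi_{k,t}\,e_{k,r-1}^t\|^2\le\tilde a_{k-t}^2\,\rho(0)^{r-1}.\tag{4.2}$$

For $\nu\in\{1,2\}$, $q+\nu\le p+2$ and all real $u,v$, we also have

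$$\Big|\phi^{(q)}(u+v)-\sum_{i=0}^{\nu-1}v^i\phi^{(q+i)}(u)\Big|\le C|v|^\nu\big[\Phi(u)+\Phi(u+v)\big].$$

For $|v|\le\lambda$ this is Taylor's formula, and for $|v|>\lambda$ it follows from the triangle inequality and $1<|v|/\lambda$. Take $u=W_k^t$ and $v=\xi_{k,t}$. Both $\Phi(W_k^t)$ and $\Phi(W_k)$ have $L^4$ norm at most $M$. By the Cauchy–Schwarz inequality, the right side therefore has $L^2$ norm at most $CM|\tilde a_{k-t}|^\nu\|\varepsilon^\nu\|_4$, which is finite because $E\varepsilon^8<\infty$. Together with (4.2), this gives, for $0\le q\le p$,

$$\|R_{k,q}-R_{k,q}^t-\xi_{k,t}R_{k,q+1}^t\|\le CM\tilde a_{k-t}^2,\qquad\|R_{k,q+1}-R_{k,q+1}^t\|\le CM|\tilde a_{k-t}|.\tag{4.3}$$

In the first expression the multilinear terms cancel exactly.

*The induction.* We claim that for $0\le q\le p+1$ and all real weights $w_1,\dots,w_n$,

$$\Big\|\sum_kw_kR_{k,q}\Big\|^2\le CM^2\sum_{i,k}|w_iw_k|\,\rho(i-k)^{p+1-q}.\tag{4.4}$$

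For $q=p+1$ this is the triangle inequality. Let $q\le p$ and assume the claim for $q+1$. The variable $\varepsilon_t$ has norm one and is independent of $(R_{k,q+1}^t)_k$. The two bounds in (4.3) thus give, in turn,

$$\begin{aligned}\Big\|\sum_kw_k(R_{k,q}-R_{k,q}^t)\Big\|&\le\Big\|\sum_kw_k\tilde a_{k-t}R_{k,q+1}^t\Big\|+CM\sum_k|w_k|\tilde a_{k-t}^2\\&\le\Big\|\sum_kw_k\tilde a_{k-t}R_{k,q+1}\Big\|+CM\sum_k|w_k|\tilde a_{k-t}^2 .\end{aligned}$$

Square this and sum over $t$. Use (4.1) on the left, the induction hypothesis with weights $w_k\tilde a_{k-t}$ for the first term on the right, and the Cauchy–Schwarz inequality for the second. The result is

$$\Big\|\sum_kw_kR_{k,q}\Big\|^2\le CM^2\sum_{i,k}|w_iw_k|\,\rho(i-k)^{p-q}\sum_t|\tilde a_{i-t}\tilde a_{k-t}|+CM^2\rho(0)^2\sum_kw_k^2 .$$

The sum over $t$ is at most $\rho(i-k)$. The last term is a constant multiple of the diagonal part of the right side of (4.4). This proves the claim.

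*Restoring the first $\tau$ coefficients.* Write $n\Delta_{n,p}=\sum_kQ_k$, where $Q_k$ collects $G(Z_k,\mathbf y)$ and the $k$th summands of the $Y_{n,r}$. Conditioning on $\{\varepsilon_t:t<k-\tau\}$ turns $G(Z_k,\mathbf y)$ into $\phi(W_k)$ and removes every monomial containing a later innovation. Hence

$$E(Q_k\,|\,\varepsilon_t,\ t<k-\tau)=R_{k,0}.$$

The difference $Q_k-R_{k,0}$ involves only innovations with $t<k$, so two such differences are orthogonal when their indices differ by more than $\tau$. Each has norm at most $\|Q_k\|\le CM$. Therefore

$$\Big\|\sum_k(Q_k-R_{k,0})\Big\|^2\le CM^2(2\tau+1)n.$$

Combining this with (4.4) for $q=0$ and $w_k=1$ proves (2.4).

For (2.5), put $\delta=\gamma/(p+1)\in(0,\alpha)$. Then $|a_j|\le C_\gamma j^{-(1+\delta)/2}$, so for $i\ge1$

$$\rho(i)\le C_\gamma\int_0^\infty[u(u+i)]^{-(1+\delta)/2}du\le C_\gamma\,i^{-\delta}.$$

Since $\gamma<1$, the sum in (2.4) is $O(n^{1-\gamma})$. ∎

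**Proof of Lemma 2.** By (2.6) and the first part of $\mathbb A_3(\mathbf x)$, we have $A_nF-\bar A_nF=o_P(1/s_n)$. The second part of $\mathbb A_3(\mathbf x)$ and the relation $f(\mathbf y)=f(\mathbf x)+O(b_n)$ on $J_n$ give

$$\sup_{\mathbf y\in J_n}E\big|F(Z,\mathbf y)f(\mathbf y)-f(\mathbf x)\langle\mathbf D(Z),\mathbf y-\mathbf x\rangle\big|=O(b_n^2).$$

By $\mathbb A_1$, the linear term integrates to zero against $K_{b_n}(\mathbf x-\mathbf y)$. Hence $E|\bar A_nF|=O(b_n^2)$. ∎

**Proof of Theorem 1.** Let $\mathbf x$ be one of the $\mathbf x_j$. Apply Lemma 2 to $F(z,\mathbf y)=g(\mathbf y)-g(\mathbf x)$, and (2.6) to $G$. Since $b_n^2=O(1/s_n)$ and $a_{n,m}=o(s_n)$,

$$\widehat f_n(\mathbf x)[\widehat g_n(\mathbf x)-g(\mathbf x)]=A_nF+A_nG=\bar A_nG+o_P(1/a_{n,m}).$$

Put $c_{n,r}=E[c_r(\mathbf X)K_{b_n}(\mathbf x-\mathbf X)]$. Because $g$ is the regression function, $E\,G(Z,\mathbf y)=0$ for almost every $\mathbf y$ with $f(\mathbf y)>0$, so $c_{n,0}=0$. The definition of $\Delta_{n,m}$ now gives

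$$\bar A_nG=\sum_{r=1}^mc_{n,r}\frac{Y_{n,r}}n+\int K_{b_n}(\mathbf x-\mathbf y)\Delta_{n,m}(\mathbf y)f(\mathbf y)\,d\mathbf y .$$

Choose $\gamma$ with $m\alpha<\gamma<\min\{1,(m+1)\alpha\}$. By (2.5), $\mathbb A_0^*(\mathbf x,m)$ and Fubini's theorem, the integral has $L^1$ norm $O(n^{-\gamma/2})=o(1/a_{n,m})$.

For $r<m$ we have $c_r(\mathbf x)=0$, so (3.1) says that $c_{n,r}=o(a_{n,r}/a_{n,m})$. By (2.2), the $r$th term of the sum is then $o_P(1/a_{n,m})$. For $r=m$, condition (3.1) gives $c_{n,m}\to c_m(\mathbf x)f(\mathbf x)$. Dividing by $\widehat f_n(\mathbf x)$, which tends to $f(\mathbf x)>0$ in probability, we obtain

$$a_{n,m}[\widehat g_n(\mathbf x)-g(\mathbf x)]=c_m(\mathbf x)\frac{a_{n,m}}nY_{n,m}+o_P(1).$$

The same variable $Y_{n,m}$ appears at all $l$ points, so (2.2) gives the joint convergence. ∎

**Proof of Lemma 3.** Fix $\mathbf u\in\mathbb R^l$ and write $T_n=\sum_ju_jU_n(\mathbf x_j)=\sum_k\zeta_{n,k}$, where

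$$\zeta_{n,k}=\frac1{\sqrt n}\sum_{j=1}^lu_jG(Z_k,\mathbf x_j)\chi_{n,j}(\mathbf X_k),\qquad\chi_{n,j}(\mathbf y)=b_n^{d/2}\big[K_{b_n}(\mathbf x_j-\mathbf y)-f_n(\mathbf x_j)\big].$$

Given $\mathcal E$, the $\zeta_{n,k}$ are independent and centered. Kernels at different points eventually have disjoint supports. Hence $E[\chi_{n,i}(\mathbf X)\chi_{n,j}(\mathbf X)]$ tends to zero for $i\ne j$, while it tends to $f(\mathbf x_j)\int K^2$ for $i=j$.

The sequence $\{Z_k\}$ is stationary and ergodic, being a fixed function of the shifts of $\{\varepsilon_t\}$. The ergodic theorem, applied to the products $G(Z_k,\mathbf x_i)G(Z_k,\mathbf x_j)$, gives

$$\operatorname{Var}(T_n\,|\,\mathcal E)\to v:=\sum_ju_j^2f^2(\mathbf x_j)\sigma^2(\mathbf x_j)\quad\text{almost surely.}$$

Put $\Gamma_k=\sum_j|G(Z_k,\mathbf x_j)|$. Then $|\zeta_{n,k}|\le C\Gamma_k/s_n$ and $E(\zeta_{n,k}^2\,|\,\mathcal E)\le C\Gamma_k^2/n$. Since $s_n\to\infty$, for any $\delta>0$ and $H\in\mathbb N$ we have, for all large $n$,

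$$\sum_kE\big(\zeta_{n,k}^2I\{|\zeta_{n,k}|>\delta\}\,\big|\,\mathcal E\big)\le\frac Cn\sum_k\Gamma_k^2I\{\Gamma_k>H\}.$$

Almost surely the right side converges to $C\,E(\Gamma_1^2I\{\Gamma_1>H\})$, which tends to zero as $H\to\infty$. Lindeberg's theorem therefore gives $E(e^{iT_n}|\,\mathcal E)\to e^{-v/2}$ almost surely, and hence in $L^1$. It follows that

$$E\,e^{iT_n+i\langle\mathbf u,\mathbf V_n\rangle}=E\big[e^{i\langle\mathbf u,\mathbf V_n\rangle}E(e^{iT_n}|\,\mathcal E)\big]\to e^{-v/2}\,E\,e^{i\langle\mathbf u,\mathbf V\rangle},$$

which is the characteristic function of the stated limit. ∎

**Proof of Theorem 2.** For $\mathbf x=\mathbf x_j$, put

$$F(z,\mathbf y)=g(\mathbf y)-g(\mathbf x)+G(z,\mathbf y)-G(z,\mathbf x),\qquad\bar G_n(\mathbf x)=\frac1n\sum_{k=1}^nG(Z_k,\mathbf x).$$

Lemma 2 and $s_nb_n^2\to0$ give $s_nA_nF=o_P(1)$. Since $Y_k-g(\mathbf x)=F(Z_k,\mathbf X_k)+G(Z_k,\mathbf x)$,

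$$s_n\widehat f_n(\mathbf x)[\widehat g_n(\mathbf x)-g(\mathbf x)]=U_n(\mathbf x)+f_n(\mathbf x)\,s_n\bar G_n(\mathbf x)+o_P(1).\tag{4.5}$$

Recall that $c_r(\mathbf x)=0$ for $0\le r<m$. In case (i), apply (2.5) with $p=m$ and with $\gamma$ as in the proof of Theorem 1. This gives $\bar G_n(\mathbf x)=c_m(\mathbf x)Y_{n,m}/n+o_P(1/a_{n,m})$, so by (2.2),

$$\big(s_n\bar G_n(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}\theta\,Y_m^*\big(c_m(\mathbf x_j)\big)_{j=1}^l .$$

In case (ii), we have $m\ge2$ and $\bar G_n(\mathbf x)=\Delta_{n,m-1}(\mathbf x)$. Since $m\alpha\ge1$, we may apply (2.5) with $p=m-1$ and $\gamma=4/(d+4)$, obtaining

$$\|s_n\bar G_n(\mathbf x)\|^2\le Cn^{1-\gamma}b_n^d=C\,(nb_n^{d+4})^{d/(d+4)}\to0 .$$

In both cases, apply Lemma 3 to (4.5) with $\mathbf V_n=(f_n(\mathbf x_j)s_n\bar G_n(\mathbf x_j))_{j=1}^l$. Dividing the $j$th coordinate by $\widehat f_n(\mathbf x_j)$, which tends to $f(\mathbf x_j)>0$ in probability, completes the proof. ∎
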